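# Exact Independent Subsequences and Talagrand's Inequality for Harris Chains with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regenerative simulation cuts a Markov chain into independent tours, but the tours are not samples from the target distribution. We show that a stationary Harris ergodic chain with an $L^2$ spectral gap, such as a geometrically ergodic reversible chain, has a much stronger structure. After finitely many terms are deleted, its output can be partitioned into subsequences, each of which is exactly an iid sample from the target. The subsequences are chosen with hindsight and may depend on one another, and their densities decrease geometrically. We determine, up to universal constants, the largest density that an iid subsequence can have. We then prove that these chains satisfy the upper-tail form of Talagrand's inequality for bounded nonnegative function classes. A universal constant multiplies the expected supremum, and the factor $\log n$ of earlier regenerative bounds is absent. Among Harris ergodic chains, each of the two properties is equivalent to the spectral gap. As an application, we bound the uniform error of multiple-chain importance sampling with bounded weights.

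*Key words and phrases:* Concentration inequality, empirical process, importance sampling, regenerative simulation, spectral gap, thinning.

## 1 Introduction

Importance sampling allows one simulation to serve a whole family of densities. Let $\pi_h=q_h/m_h$, $h\in\mathcal H$, where the $q_h$ are known functions, and let $X_0,\dots,X_{n-1}$ be drawn from one member $\pi=\pi_{h_1}$. The average of the weights $q_h(X_i)/q_{h_1}(X_i)$ estimates the Bayes factor $B(h)=m_h/m_{h_1}$. The worst error over the family is $Z_n/n$, where
$$Z_n=\sup_{f\in\mathcal F}\Big|\sum_{i=0}^{n-1}\big(f(X_i)-\pi f\big)\Big| \tag{1.1}$$
and $\mathcal F$ is the class of weight functions. For iid draws, $Z_n$ is well understood. In particular, if $0\le f\le b$ and $\pi(f^2)\le v$ on a countable class $\mathcal F$, the inequality of Talagrand (1996) gives
$$\Pr\big\{Z_n>C\big(EZ_n+\sqrt{nvu}+bu\big)\big\}\le e^{-u},\qquad u\ge1. \tag{1.2}$$

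In Bayesian work the draws usually come from Markov chains. Tan, Doss and Hobert (2015) use regeneration to obtain standard errors in that setting, one value of $h$ at a time. They point out that statements uniform in $h$ call for an iid structure, and they propose regeneration as its source. Doss and Park (2018) carried out this proposal for smooth families.

The independent objects supplied by regeneration are paths of random length, however, and not draws from $\pi$. The hypotheses of each iid theorem must therefore be checked again on path space. Moreover, the longest tour typically has length of order $\log n$, and this length enters the resulting bounds. We ask how much exact iid sampling a chain contains, and whether that logarithm is a real cost.

For a stationary Harris ergodic chain we obtain the following answers. The time scales $\tau_*\le C\tau$, defined in (2.1), are finite when the chain has an $L^2$ spectral gap.

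1. If $\tau_*<\infty$, all but finitely many terms of the chain can be sorted into subsequences, each of which is exactly iid with law $\pi$ (Theorem 1).
2. The largest possible density of an iid subsequence is of order $1/\tau_*$ (Theorems 1 and 2).
3. Inequality (1.2) holds with $u$ replaced by $\tau u$ inside the braces (Theorem 3).
4. Without a spectral gap, no iid subsequence has positive density, and (1.2) fails for every constant $C$ (Theorem 4).

Exact selection by stopping rules was studied by Aldous et al. (1997) and Lovász and Winkler (1998). For reversible chains, the wait between independent draws is then governed by a worst-case mixing time, which is infinite unless the chain is uniformly ergodic. Our selection looks ahead within tours and avoids this restriction. De Bernardini et al. (2018) couple the occupation measure of a chain with that of an iid sample when the transition density is uniformly close to the target. Splitting a dependent family into independent subfamilies is familiar from dependency graphs (Janson, 2004), where the splitting is deterministic. We know of no earlier exact decomposition for general geometrically ergodic reversible chains.

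As for concentration, Samson (2000) proved a version of Talagrand's inequality for uniformly ergodic chains. Adamczak (2008) treated geometrically ergodic chains, with $bu$ replaced by a multiple of $bu\log n$, and showed that a logarithmic loss is unavoidable in that generality. See also Adamczak and Bednorz (2015) and Bertail and Portier (2019). Under a spectral gap, bounds without the logarithm are known for a single function (Lezaud, 1998; Paulin, 2015). Theorem 3 gives such a bound for suprema, with no entropy condition on the class.

Section 2 constructs the iid subsequences and determines their largest density. Section 3 develops the tail bound from a covering inequality for tours. Section 4 returns to importance sampling, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 A Regeneration-Based Decomposition into Independent Samples

Throughout, $P$ is a Harris ergodic kernel on a standard Borel space $\mathsf X$, with invariant probability $\pi$, and $(X_i)$ is the stationary chain. Function classes are countable. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

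Let $K$ be a Markov kernel that preserves $\pi$. Write $\rho(K)$ for its norm on the mean-zero functions in $L^2(\pi)$, and put
$$\beta(K)=\int\|K(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)\in[0,1].$$
For an integer $t\ge1$, let $Q_t=\sum_{j\ge1}t^{-1}(1-1/t)^{j-1}P^j$. This is the kernel of the chain observed at geometric lags of mean $t$. Define
$$\tau=\min\{t:\rho(P^t)\vee\beta(P^t)\le\tfrac12\},\qquad \tau_*=\min\{t:\rho(Q_t)\vee\beta(Q_t)\le\tfrac12\}. \tag{2.1}$$
Thus $\tau$ is the larger of a relaxation time and an average mixing time (for the latter, see Wolfer and Alquier, 2024). The variant $\tau_*$ is insensitive to near-periodicity. Thinning twice shows that
$$Q_{tt'}=\sum_{j\ge1}(t')^{-1}(1-1/t')^{j-1}Q_t^{\,j}. \tag{2.2}$$

We say that $P$ has a *spectral gap* if $\rho(P^t)<1$ for some $t$. Harris ergodicity gives $\beta(P^t)\to0$, so this is the same as $\tau<\infty$. For reversible chains it is equivalent to geometric ergodicity (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). It also holds for geometrically ergodic two-block Gibbs samplers, whose marginal chains are reversible (Liu et al., 1994).

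### 2.1 Regeneration with a Contracting Residual Kernel

We need a minorization condition whose constants do not depend on the chain.

**Lemma 1**

(a) *If $\rho(K)\le1/2$ and $\beta(K)\le1-\delta$, then $\sum_{j\ge1}\beta(K^j)\le C/\delta$.*

(b) *There are a universal integer $r_0$ and a universal $\lambda<1$ with the following property. Let $K$ be $P^{r_0\tau}$ or $Q_{r_0\tau_*}$, where the relevant time scale is finite. Then*
$$K(x,\cdot)=s(x)\nu+R(x,\cdot),$$
*where $0\le s\le1$, $\nu$ is a probability measure, $R$ is a nonnegative kernel, and*
$$\nu\le2\pi,\qquad \theta:=\pi s\ge c,\qquad \|R\|_{L^2(\pi)}\le\lambda .$$

The proof is in the Appendix. Both $\rho(P^j)$ and $\beta(P^j)$ are nonincreasing in $j$, so part (a) gives
$$\sum_{j\ge0}\big(\rho(P^j)+\beta(P^j)\big)\le C\tau. \tag{2.3}$$
By convexity, it follows that $\tau_*\le C\tau$.

We split the $K$-chain in the usual way (Nummelin, 1984; Mykland et al., 1995). A transition from $x$ to $x'$ is declared a regeneration with probability $[d(s(x)\nu)/dK(x,\cdot)](x')$. After a finite initial piece, the chain consists of iid tours $(x_1,\dots,x_T)$. A tour starts from $\nu$, moves according to $R$, and ends at $x$ with probability $s(x)$. Iterating $\pi=\theta\nu+\pi R$ and using Lemma 1, we get
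$$\sum_{j\ge0}\nu R^j=\pi/\theta,\qquad \Pr(T>j)\le2\lambda^j. \tag{2.4}$$

### 2.2 Construction of the Subsequences

Suppose that $\tau_*<\infty$, and put $t=r_0\tau_*$. Give each time index an independent uniform color in $\{1,\dots,t\}$. The terms of any one color form a stationary $Q_t$-chain, which we split into tours. We treat each color separately.

**Ranking the points of a tour.** Let $N_D$ be the number of visits of a tour to a set $D$. The operator $G=\sum_{j\ge1}R^j$ has norm at most $\Gamma=\lambda/(1-\lambda)$. Summing over increasing $k$-tuples of visiting times gives Kac's moment formula, and hence
$$E\binom{N_D}{k}=\theta^{-1}\big\langle 1_D,(1_DG1_D)^{k-1}1_D\big\rangle\le\theta^{-1}\Gamma^{k-1}\pi(D).$$
Put $z=1+1/(2\Gamma)$. Multiplying by $k(z-1)^{k-1}$ and summing over $k$, we obtain
$$E\big[N_D\,z^{N_D-1}\big]\le4\theta^{-1}\pi(D). \tag{2.5}$$

Let $E^x$ and $\Pr^x$ refer to a tour seen from a marked visit to $x$. That is, for a nonnegative function $\psi$ of a tour and a position in it,
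$$E\sum_{j\le T}\psi(\text{tour},j)\,1_D(x_j)=\theta^{-1}\int_DE^x\psi\;\pi(dx).$$
By (2.4), this defines a probability law for almost every $x$. Inequality (2.5) says that $E^xz^{N_D-1}$ has average at most $4$ over $D$.

We turn this average bound into a pointwise one by repeated peeling, as in the degeneracy ordering of a graph. Set
$$D_0=\mathsf X,\qquad D_{k+1}=\{x\in D_k:E^xz^{N_{D_k}-1}>8\}.$$
Markov's inequality gives $\pi(D_{k+1})\le\pi(D_k)/2$. So almost every $x$ has a finite *depth*, namely the largest $k$ with $x\in D_k$.

Rank the points of a tour by decreasing depth, breaking ties by time. A point of depth $k$ has rank at most $N_{D_k}$ and does not lie in $D_{k+1}$. Therefore $\Pr^x(\text{rank}\ge i)\le8z^{1-i}$ for almost every $x$. The point of rank $i$, which exists when $T\ge i$, thus has a subprobability law $h_i\pi$ with
$$h_i\le p_i:=8\theta^{-1}z^{1-i},\qquad \sum_{i\ge1}h_i=\theta^{-1}. \tag{2.6}$$

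**Making the laws exact.** Choose a universal integer $i_0$ such that $\sum_{i>i_0}p_i\le1/(4i_0)$. Then
$$\bar h:=\frac1{i_0}\sum_{i\le i_0}h_i\ge\frac1{2i_0},\qquad \Pr(T<i)=1-\pi h_i\ge\tfrac12\quad(i>i_0).$$
Group consecutive tours into pairs, which we call *cycles*. Label the two tours of a cycle by $e=0,1$. We distribute the points of the cycle among *slots*, each of which receives at most one point.

1. For $i>i_0$, the point of rank $i$ in tour $e$, if there is one, goes to slot $(e,i)$.
2. For each $e$, draw a rank uniformly from $\{1,\dots,i_0\}$. If tour $1-e$ has a point $Y$ of that rank, offer it to at most one slot. Slot $(e,i)$, $i>i_0$, is chosen with probability
$$\frac{p_i-h_i(Y)}{\bar h(Y)\Pr(T<i)}.$$
These probabilities sum to at most $4i_0\sum_{i>i_0}p_i\le1$. The offer is accepted if tour $e$ has fewer than $i$ points.
3. At most $2i_0$ points remain. Send them to $2i_0$ further slots by a uniformly random injection.

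The point $Y$ has subprobability law $\bar h\pi$ and is independent of tour $e$. Hence the content of slot $(e,i)$ has subprobability law
$$h_i\pi+(p_i-h_i)\pi=p_i\pi .$$
The expected occupation measure of a whole cycle is $2\pi/\theta$. By subtraction, that of the points left for step 3 is also a multiple of $\pi$. Each of the last $2i_0$ slots therefore has subprobability law $p_*\pi$, where
$$p_*=\Big(\theta^{-1}-\sum_{i>i_0}p_i\Big)\Big/i_0\ge c.$$

Now fix a color and a slot, and use independent randomization in different cycles. The successive points placed in that slot are iid with law $\pi$, and they are independent of which cycles fill the slot. Cycles of a given color occur at rate $\theta/(2t)$. So a slot that is filled with probability $p$ yields a subsequence of density $p\theta/(2t)$. Listing the subsequences slot by slot, and running through all colors for each slot, we have proved the following.

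**Theorem 1** *Suppose that $\tau_*<\infty$. On an extension of the probability space, $\{0,1,2,\dots\}$ can be partitioned into a finite random set and infinite random sets $I_1,I_2,\dots$ with these properties.*

1. *For every $j$, the sequence $(X_i:i\in I_j)$, in time order, is iid with law $\pi$.*
2. *Almost surely, $I_j$ has a nonrandom density $d_j$, and*
$$\sum_jd_j=1,\qquad d_j\le\frac C{\tau_*}e^{-cj/\tau_*},\qquad \max_jd_j\ge\frac c{\tau_*}.$$

Because the decomposition is pathwise, it transfers almost sure statements with no additional moment or entropy assumption. Here is an example, proved in the Appendix.

**Corollary 1** *Suppose that $\tau_*<\infty$ and $\mathcal F\subset L^1(\pi)$. If $\limsup Z_n/\sqrt{n\log\log n}\le\Lambda<\infty$ almost surely under iid sampling from $\pi$, then for the chain the same limit superior is almost surely at most $C\sqrt{\tau_*}\,\Lambda$.*

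### 2.3 The Number of Independent Draws in a Run

No selection rule improves on Theorem 1 by more than a constant factor, even if it sees the entire infinite trajectory.

**Theorem 2** *Let $i_1<i_2<\cdots$ be random times, defined on any extension of the probability space, such that $X_{i_1},X_{i_2},\dots$ are iid with law $\pi$. Then, almost surely,*
$$\limsup_{n\to\infty}\frac{\#\{j:i_j<n\}}n\le\frac C{\tau_*},$$
*where the right side is zero if $\tau_*=\infty$.*

The proof is in the Appendix. It shows that an iid subsequence forces frequent passages between sets, which controls $\rho$. It also forces frequent pairs of states that look independent, which controls $\beta$.

## 3 A Regeneration-Based Tail Bound for Suprema

Applying (1.2) to each subsequence of Theorem 1 would lose a logarithm, because the number of subsequences in use grows like $\log n$. We use the contraction of $R$ in a different way.

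Suppose that $\tau<\infty$, put $\ell=r_0\tau$, and split the skeleton $X_0,X_\ell,X_{2\ell},\dots$ by Lemma 1. The *body* of a tour $(x_1,\dots,x_T)$ is the stretch of the original chain from $x_1$ to $x_T$ inclusive. Bodies are iid. Consecutive bodies are joined by *bridges* of $\ell-1$ points. Given the bodies, the bridges are independent, and the law of each depends only on its two endpoints. By (2.4), we can fix a universal $\kappa>0$ with
$$e^\kappa\lambda<1,\qquad Ee^{\kappa T}\le2. \tag{3.1}$$

### 3.1 A Covering Inequality for Tours

For a finite path $w$, let $L_w$ be its occupation measure and write $f(w)=\int f\,dL_w$. Let $\Delta(w;w^1,\dots,w^q)$ be the total mass of $(L_w-\sum_lL_{w^l})^+$. This is the number of points of $w$ that the other paths fail to cover. If $0\le f\le b$, then
$$f(w)\le\sum_lf(w^l)+b\,\Delta(w;w^1,\dots,w^q). \tag{3.2}$$

Talagrand's (1995) inequality on control by several points would count uncovered *tours*. The next lemma counts uncovered *points*, and this is what removes the logarithm. We state it in a functional form modeled on Maurey (1991).

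**Lemma 2** *There is a universal integer $q$ with the following property. Let $H,g_1,\dots,g_q$ be nonnegative measurable functions of $N$ bodies, with the $g_l$ bounded. Suppose that*
$$H(\omega)\prod_{l=1}^qg_l(\omega^l)\le\exp\Big\{\frac\kappa\ell\sum_{t=1}^N\Delta(\omega_t;\omega^1_t,\dots,\omega^q_t)\Big\}$$
*for all $\omega,\omega^1,\dots,\omega^q$. Then, for iid bodies, $EH\prod_lEg_l\le1$.*

**Proof** The statement tensorizes: fix the last coordinates, apply the case $N-1$ to the others, and then apply the case $N=1$. So let $N=1$. After rescaling and reordering, we may assume that $\sup g_l=1$ and that $\delta_l=1-Eg_l$ is nondecreasing in $l$. Letting $g_l(w^l)\to1$ for $l\ge3$ gives
$$H(w)g_1(w')g_2(w'')\le e^{\kappa\Delta(w;w',w'')/\ell}. \tag{3.3}$$
Put $B_l=\{g_l<1/2\}$, so that $\Pr(B_l)\le2\delta_l$. For $w\notin B_1$, taking $w'=w$ gives
$$H(w)\le1/g_1(w)\le1+2(1-g_1(w)).$$
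For $w\in B_1$, we will cover the beginning of $w$ by a body outside $B_1$ and its end by a body outside $B_2$.

Cutting a body at a skeleton point produces a prefix and a suffix. By (2.4) and the Markov property, the expected counting measure of these cuts has the form
$$\theta^{-1}\pi(dx)\,\mathrm{Past}(x,d\,\text{prefix})\,\mathrm{Future}(x,d\,\text{suffix}) \tag{3.4}$$
for two probability kernels. Call a prefix ending at $x$ *forced* if its completion by $\mathrm{Future}(x,\cdot)$ lies in $B_1$ almost surely. Call a suffix starting at $x$ *forced* if its completion by $\mathrm{Past}(x,\cdot)$ lies in $B_2$ almost surely.

Let $\alpha$ be the first skeleton position with a forced prefix, or $T+1$ if there is none. Let $\alpha'$ be the last position with a forced suffix, or $0$ if there is none. Some $w'\notin B_1$ shares the part of $w$ up to position $\alpha-1$. Some $w''\notin B_2$ shares the part from position $\alpha'+1$ onward. Hence (3.3) gives, almost surely,
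$$H(w)\le4e^{\kappa(\alpha'-\alpha+2)_+}. \tag{3.5}$$

Let $a(x)$ be the $\mathrm{Past}(x,\cdot)$-probability that the prefix is forced and no shorter prefix is. Let $a'(x)$ be the $\mathrm{Future}(x,\cdot)$-probability that the suffix is forced and no shorter suffix is. A body has at most one cut of each kind. If it has one of the first kind it almost surely lies in $B_1$, and if it has one of the second kind it almost surely lies in $B_2$. So (3.4) gives
$$\theta^{-1}\pi a\le\Pr(B_1),\qquad \theta^{-1}\pi a'\le\Pr(B_2).$$
Since $0\le a,a'\le1$, it follows that for $j\ge0$,
$$\Pr(\alpha'-\alpha=j)=\theta^{-1}\langle a,R^ja'\rangle\le\lambda^j\sqrt{\Pr(B_1)\Pr(B_2)}\le\lambda^j(\delta_1+\delta_2).$$
Combining these bounds,
$$EH\le1+2\delta_1+8e^\kappa\delta_1+4(\delta_1+\delta_2)\sum_{j\ge0}e^{\kappa(j+2)}\lambda^j\le1+C_0(\delta_1+\delta_2)$$
for a universal $C_0\ge1$. Take $q\ge2C_0$. Then $EH\le1+\sum_l\delta_l$, whereas $\prod_lEg_l\le\exp(-\sum_l\delta_l)$. ∎

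### 3.2 The Inequality and Its Converse

Let $\sigma^2(f)$ be the asymptotic variance in the Markov chain central limit theorem for $f$.

**Theorem 3** *Suppose that $\tau<\infty$, and let $\mathcal F$ be a countable class of functions with values in $[0,b]$. Put $\sigma^2=\sup_f\sigma^2(f)$, $\mu=\sup_f\pi f$ and $v=\sup_f\pi(f^2)$. For all $n\ge1$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$Z_n\le C\Big[EZ_n+\sigma\sqrt{nu}+\tau u\Big(b+\mu\log\Big(e+\frac n{\tau u}\Big)\Big)\Big]. \tag{3.6}$$
*In particular,*
$$\Pr\big\{Z_n>C\big(EZ_n+\sqrt{\tau nvu}+\tau bu\big)\big\}\le e^{-u}. \tag{3.7}$$

Here $EZ_n$ is the expectation under the chain itself. Bound (3.7) follows from (3.6) because $\sigma^2\le C\tau v$ by (2.3), $\mu\le b\wedge\sqrt v$, and $\log(e+y)\le1+\sqrt y$. For a signed class, the theorem can be applied separately to the positive and negative parts, at the cost of using their two expected suprema.

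The spectral gap is necessary for both of our main conclusions.

**Theorem 4** *For a stationary Harris ergodic chain, the following are equivalent.*

(a) *The chain has a spectral gap.*

(b) *It has an iid subsequence with law $\pi$ whose upper density is positive with positive probability.*

(c) *Apart from finitely many terms, it can be partitioned into iid subsequences with law $\pi$ whose densities sum to one and are bounded by a decreasing geometric sequence.*

(d) *Inequality (1.2) holds for all $n$, all $u\ge1$ and all countable bounded nonnegative classes, with $C$ replaced by a constant depending only on the chain.*

Both theorems are proved in the Appendix.

### 3.3 A Limitation of the Tail Bound

For iid samples, the coefficient of $EZ_n$ in (1.2) can be taken arbitrarily close to $1$, at the expense of the other constants. In (3.7) it cannot be taken below $2$, as the following example shows.

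The states are $0$ and the triples $(j,\pm,y)$ with $j\ge1$ and $y\in\mathbb R/\mathbb Z$. The chain moves as follows.

- From $0$, it stays put with probability $1/2$. Otherwise it moves to $(1,+,y)$ with $y$ uniform.
- From $(j,+,y)$, it moves to $(j+1,+,y)$ or to $(j,-,y+2^{-j})$, with equal probabilities.
- From $(j,-,y)$, it moves to $(j-1,-,y)$, or to $0$ if $j=1$.

Each level $(j,\pm)$ has stationary mass $2^{-j}/3$. The kernel killed at $0$ is block triangular, and both diagonal blocks have $L^2$ norm $2^{-1/2}$. Its Green operator is therefore bounded. This operator maps $(I-P)g$ to $g-g(0)$, so the last assertion of Lemma 3 in the Appendix gives $\tau<\infty$.

Fix $\delta>0$, take $L$ large, and let $n=\lfloor\delta2^L\rfloor$. For each dyadic interval $J$ of length $2^{-M}$, let $f_J$ be the indicator of
$$\{(j,+,y),\ (j,-,y+2^{-L}):j\le L,\ y\in J\}.$$
As $M\to\infty$, we have $v\to0$, and the probability that some $f_J$ counts points from two different excursions of the run tends to zero. A complete excursion of height $L$ scores $2L$ for some $J$. An excursion of any other height scores at most $L$ for every $J$.

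The run meets an excursion of height $L$ with probability at most $\delta$. It contains a complete one with probability bounded away from zero as $L$ grows. Thus $EZ_n\le(1+\delta)L+o(1)$, while $Z_n\ge2L-o(1)$ with probability bounded away from zero. For small $\delta$, any coefficient below $2$ therefore leaves a deviation of order $\log n$.

## 4 Multiple-Chain Importance Sampling

Suppose that we run $k$ stationary chains, where chain $l$ has invariant density $\pi_{h_l}$, length $n_l$ and time scale $\tau_l<\infty$. Let $(a_1,\dots,a_k)$ be a probability vector. Put $\bar\pi=\sum_la_l\pi_{h_l}$, assume that it dominates every $\pi_h$, and let $w_h=\pi_h/\bar\pi$. When the ratios $m_{h_l}/m_{h_1}$ are known, the Bayes factor estimator of Tan et al. (2015) satisfies
$$\frac{\hat B(h)}{B(h)}=\sum_{l=1}^k\frac{a_l}{n_l}\sum_{i<n_l}w_h\big(X_i^{(l)}\big).$$
Let $Z^{(l)}$ be the supremum (1.1) for chain $l$ and the class $\{w_h\}$, and let $v_l=\sup_h\pi_{h_l}(w_h^2)$. Applying (3.7) to each chain gives a bound on the relative error of the entire Bayes factor surface.

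**Corollary 2** *Suppose that $\mathcal H$ is countable and that $w_h\le b$ for all $h$. Let $0<\epsilon<1$ and $u=\log(ek/\epsilon)$. With probability at least $1-\epsilon$,*
$$\sup_h\Big|\frac{\hat B(h)}{B(h)}-1\Big|\le C\sum_{l=1}^ka_l\Big(\frac{EZ^{(l)}}{n_l}+\sqrt{\frac{\tau_lv_lu}{n_l}}+\frac{\tau_lbu}{n_l}\Big).$$

The same bound holds for a separable $\mathcal H$ when the weights are continuous in $h$.

When the ratios are unknown, the two-stage estimator of Tan et al. is linear in their estimates, with nonnegative coefficients. If each estimated ratio is within a factor $1\pm\eta$ of the truth, that estimator is within the same factor of the one above with $a_l\propto m_{h_l}$, simultaneously for all $h$.

Both samplers in their illustrations have $\tau<\infty$. One is a geometrically ergodic two-block Gibbs sampler, and the other has a finite state space. For unbounded weights Corollary 2 is unavailable, but Theorem 1 and Corollary 1 do not require boundedness.

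## 5 Discussion

None of the results requires the user to find a minorization condition, since Lemma 1 supplies one for the proofs. On the other hand, Theorem 1 is an existence statement and not a sampling algorithm, because the ranking depends on the transition law. The universal constants are large and have not been optimized. Corollary 2 therefore describes how the uniform error scales, but it does not give a numerically useful confidence band.

Two questions remain open. We do not know whether every coefficient above $2$ is admissible for $EZ_n$ in (3.7). We have also not established (3.7) for signed classes in terms of their own expected supremum.

## Appendix

**Proof of Lemma 1** We begin with an operator bound. Suppose that $\rho(K)\le1/2$ and $K\ge H$, where $H(x,dy)=h(x,y)\pi(dy)$ with $0\le h\le1$. Let $\eta=\iint h\,d\pi\,d\pi$. We claim that
$$\|K-H/8\|_{L^2(\pi)}\le1-\eta/16. \tag{A.1}$$
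By positivity, it suffices to test against nonnegative unit vectors $f$ and $g$. Let $a,a'$ be their means and $y,y'$ their standard deviations. We have $\|H\|\le1$ and $\|H1\|_2,\|H^*1\|_2\le\sqrt\eta$. Hence
$$\langle f,(K-H/8)g\rangle\le(1-\eta/8)aa'+\tfrac{\sqrt\eta}8(ay'+a'y)+\tfrac58yy'.$$
The right side is a symmetric bilinear form in the unit vectors $(a,y)$ and $(a',y')$. Its norm is at most $1-\eta/16$, because $\sqrt\eta\,ay/4\le\eta a^2/16+y^2/4$. This proves (A.1).

(a) Take $h$ to be the minimum of $1$ and the density of the absolutely continuous part of $K$. Then $\eta=1-\beta(K)\ge\delta$. With $R=K-H/8$, the kernel
$$K^j-R^j=\sum_{i<j}R^i(H/8)K^{j-1-i}$$
has density at most $j/8$. After $j$ more steps of $K$, each of its rows is within $L^1$ distance $j2^{-j}$ of the multiple of $\pi$ having the same mass. So
$$\beta(K^{2j})\le(1-\delta/16)^j+j2^{-j},$$
and (a) follows by monotonicity.

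(b) Let $K_0$ be $P^\tau$ or $Q_{\tau_*}$. By (a), $\beta(K_0^r)\le1/16$ for a universal $r$. Let $k_r$ be the density of the absolutely continuous part of $K_0^r$. Then $(\pi\otimes\pi)\{k_r<1/2\}\le1/8$, so the sets
$$A=\big\{x:\pi\{k_r(x,\cdot)<\tfrac12\}\le\tfrac14\big\},\qquad B=\big\{y:\pi\{k_r(\cdot,y)<\tfrac12\}\le\tfrac14\big\}$$
each have measure at least $1/2$. Integrating over the intermediate state gives
$$K_0^{2r}(x,dy)\ge\tfrac18\,1_A(x)1_B(y)\pi(dy).$$
Put $r_0=2r$ and $\varepsilon=1/(8er_0)$. Using (2.2) in the second case, both choices of $K$ satisfy $\rho(K)\le1/2$ and $K(x,dy)\ge\varepsilon1_A(x)1_B(y)\pi(dy)$. Now take $s=\varepsilon\pi(B)1_A/8$ and $\nu=\pi(\cdot\mid B)$, and apply (A.1). ∎

**Proof of Corollary 1** Put $a_n=\sqrt{n\log\log(n\vee e^e)}$. Let $M_j$ be the supremum over $k$ of $Z_k/a_k$, computed along subsequence $j$. The $M_j$ are identically distributed. They are integrable, because the bounded law of the iterated logarithm for iid vectors implies that this supremum has all moments of order below $2$ (Pisier, 1976).

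Suppose that the slot of subsequence $j$ is filled with probability $p^{(j)}$. Let $F_j$ be the supremum over $n$ of the fraction of the first $n$ cycles of its color that fill it. The maximal ergodic inequality gives $\Pr(F_j>y)\le p^{(j)}/y$, so $E\sqrt{F_j}\le2\sqrt{p^{(j)}}$. Since $F_j$ is independent of $M_j$, we have $\sum_jM_j\sqrt{F_j}<\infty$ almost surely.

The contribution of subsequence $j$ to $Z_n/a_n$ is at most $M_j\sqrt{F_j}$ for all $n$, and its limit superior is at most $\Lambda\sqrt{d_j}$. The deleted terms are negligible, since the hypothesis forces $\sup_f|f-\pi f|<\infty$ almost everywhere. Dominated convergence gives the bound $\Lambda\sum_j\sqrt{d_j}\le C\Lambda\sqrt{\tau_*}$. ∎

**A capacity lemma** Extend the stationary chain to all integer times. For disjoint sets $A$ and $B$, call $i$ a *passage from $B$ to $A$* if $X_i\in A$ and the last earlier visit to $A\cup B$ was in $B$. Let $\mathrm{cap}(A,B)$ be the probability that $0$ is such a passage. By the ergodic theorem, this is the almost sure frequency of passages. Passages in the two directions alternate, so the reversed chain has the same capacities.

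For reversible chains, the following lemma is a form of Maz'ya's capacity criterion. We need it without reversibility.

**Lemma 3** *Suppose that $\mathrm{cap}(A,B)\ge d\,\pi(A)$ for all disjoint $A,B$ with $\pi(B)\ge1/2$, where $d>0$. Then*
$$\|g-\pi g\|_2\le(C/d)\,\|(I-P)g\|_2,\qquad g\in L^2(\pi). \tag{A.2}$$
*Any inequality of the form (A.2) implies a spectral gap.*

**Proof** Fix $B$ with $\pi(B)\ge1/2$. For $f\ge0$, let $G_Bf(x)$ be the expected sum of $f$ along the chain from $x$, strictly before it hits $B$. Apply the hypothesis to $A=\{G_Bf>y\}$. The stretches that run from a passage into $A$ until the next visit to $B$ are disjoint. By stationarity and the Markov property, $y\,\mathrm{cap}(A,B)\le\pi f$. Hence
$$\pi\{G_Bf>y\}\le\pi f/(dy).$$
Time reversal gives the same bound for the adjoint $G_B^*$.

Truncate the series defining $G_B$ and call the result $G$. Let $E,F$ be sets with $0<\pi(E)\le\pi(F)$. The set $F'=F\cap\{G1_E>2\pi(E)/(d\pi(F))\}$ has measure at most $\pi(F)/2$, and
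$$\langle1_F,G1_E\rangle\le2\pi(E)/d+\langle1_{F'},G1_E\rangle .$$
If $\pi(E)>\pi(F)$, the adjoint bound similarly halves $E$ at cost $2\pi(F)/d$. So for $p\in\{3/2,3\}$, the finite number
$$M_p=\sup_{E,F}\frac{\langle1_F,G1_E\rangle}{\pi(E)^{1/p}\pi(F)^{1-1/p}}$$
satisfies $M_p\le2/d+2^{-1/3}M_p$, and therefore $M_p\le10/d$. Thus $G$ has restricted weak types $(3/2,3/2)$ and $(3,3)$. The interpolation theorem of Stein and Weiss (1959) gives $\|G\|_{L^2}\le C/d$, and monotone convergence gives the same bound for $G_B$.

Now let $g$ have median zero, and put $f=(I-P)g$ and $B=\{g\le0\}$. Iterating $g^+\le1_{B^c}(|f|+Pg^+)$ gives $g^+\le G_B|f|$. The remainder in the iteration vanishes because $G_Bg^+$ is finite almost everywhere. Treating $g^-$ in the same way proves (A.2).

Finally, suppose that (A.2) holds but there is no spectral gap. Then there are a complex number $\zeta$ of modulus one and mean-zero unit vectors $g_k$ with $\|Pg_k-\zeta g_k\|_2\to0$. Since $\langle|g_k|,P|g_k|\rangle\ge|\langle g_k,Pg_k\rangle|\to1$, we have $\|(I-P)|g_k|\|_2\to0$. By (A.2), $|g_k|\to1$ in $L^2$, so $g_k$ is within $o(1)$ of a function bounded by one. For every $n$, this gives
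$$1=\lim_k|\langle g_k,P^ng_k\rangle|\le2\beta(P^n),$$
which contradicts Harris ergodicity. ∎

**Proof of Theorem 2** Write $Y_j=X_{i_j}$. Suppose that the upper density exceeds $d>0$ with positive probability. We must show that $\tau_*\le C/d$.

*Step 1: control of $\rho$.* The indices $j$ with $Y_j\in B$ and $Y_{j+1}\in A$ have frequency $\pi(A)\pi(B)$, and they produce distinct passages. So $\mathrm{cap}(A,B)\ge d\pi(A)/2$ whenever $\pi(B)\ge1/2$. Since $(I-P)Q_t=t^{-1}(P-PQ_t)$, Lemma 3 gives $\rho(Q_t)\le C/(dt)$. Fix $t=\lceil C_1/d\rceil$, where the universal constant $C_1\ge8$ is large enough that $\rho(Q_t)\le1/2$.

*Step 2: a maximal inequality for pairs.* Put $\delta=2^{-14}$, and suppose for a contradiction that $\beta(Q_t)>1-\delta$. Then some $S\subset\mathsf X^2$ has $(\pi\otimes\pi)(S)\le\delta$, while $S^c$ has measure at most $\delta$ under $\pi(dx)Q_t(x,dy)$. Each of the first $3t$ weights in $Q_t$ is at least $1/(64t)$, so
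$$\sum_{j=1}^{3t}\Pr\{(X_0,X_j)\notin S\}\le64t\delta. \tag{A.3}$$
Let $\bar P=t^{-1}\sum_{j=1}^tP^j$, let $\bar P^*$ be its time reversal, and define
$$\phi_1(x,y)=\int\bar P(y,dy')\,1_{S^c}(x,y'),\qquad \phi_2(x,y)=\int\bar P^*(x,dx')\,\phi_1(x',y).$$
Call $(x,y)$ *separated* if $\phi_2(x,y)\ge1/2$. By invariance and Markov's inequality, an independent pair is separated with probability at least $1-2\delta$.

Let $\mathcal E_i$ be the event that $\phi_1(X_i,X_j)>1/4$ for some $j\in(i,i+2t]$. Stopping at the first such $j$ and using (A.3), we get $\Pr(\mathcal E_i)\le256\delta$.

Let $\mathcal E$ be the event that $(X_i,X_j)$ is separated for some $0\le i<j\le t$. On $\mathcal E$, let $I$ be the largest such $i$, and let $J$ be the smallest corresponding $j$. The event $\{I=i,J=j\}$ depends only on $X_i,\dots,X_t$. The backward Markov property therefore gives
$$\frac{\Pr(\mathcal E)}2\le E\Big[1_{\mathcal E}\,\frac1t\sum_{l=1}^t\phi_1(X_{I-l},X_J)\Big]\le\frac{\Pr(\mathcal E)}4+\frac1t\sum_{i=-t}^{t-1}\Pr(\mathcal E_i).$$
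Hence $\Pr(\mathcal E)\le2048\delta=1/8$. The set $D=\{x:\Pr(\mathcal E\mid X_0=x)\le1/2\}$ thus has measure at least $3/4$.

*Step 3: control of $\beta$.* Call a time interval $[i,j]$ *good* if $X_i\in D$ and $(X_i,X_j)$ is separated. By the strong law, the good intervals have frequency at least $3/4-2\delta>1/2$ among the intervals $[i_j,i_{j+1}]$.

Define stopping times as follows, starting from $\gamma'_0=0$. Let $\gamma_k$ be the first visit to $D$ at or after $\gamma'_{k-1}$. Let $\gamma'_k$ be the first $j$ such that $(X_i,X_j)$ is separated for some $i$ with $\gamma_k\le i<j$. If $[0,n]$ contains $k$ good intervals with disjoint interiors, then $\gamma'_k\le n$, by induction.

Given the past at time $\gamma_k$, we have $\gamma'_k-\gamma_k>t$ with probability at least $1/2$. So $\liminf\gamma'_k/k\ge t/2$ almost surely. The upper density of the subsequence is therefore at most $4/t<d$, a contradiction.

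We conclude that $\beta(Q_t)\le1-\delta$. By (2.2) and Lemma 1(a), both $\rho(Q_{tt'})$ and $\beta(Q_{tt'})$ are at most $C/t'$. Hence $\tau_*\le Ct\le C/d$. ∎

**Proof of Theorem 3** Write $\|\cdot\|$ for the supremum of absolute values over $\mathcal F$. We use three standard facts about sums $S_k=\sum_{t\le k}g_f(\xi_t)$ of centered functions of iid variables.

- **(F1)** If $|g_f|\le M$ and $Eg_f^2\le v_0$, then for $r\ge1$, $\|S_N\|\le C(E\|S_N\|+\sqrt{Nv_0r}+Mr)$ with probability at least $1-e^{-r}$ (Talagrand, 1996; Bousquet, 2002).
- **(F2)** If $\chi$ is $1$-Lipschitz and $\chi(0)=0$, then $E\|\sum_{t\le N}(\chi(g_f(\xi_t))-E\chi(g_f))\|\le8E\|S_N\|$. This follows from symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
- **(F3)** $\Pr(\max_{k\le N}\|S_k\|>y)\le9\Pr(\|S_N\|>y/30)$ (Montgomery-Smith, 1993).

Fix an integer $r\ge1$, and let $\mathcal K$ be the expression in square brackets in (3.6) with $u=r$. It suffices to show that $\Pr(Z_n>C\mathcal K)\le Ce^{-r}$, since we may then take $r=\lceil u+\log C\rceil$. Put $N=\lfloor n/\ell\rfloor$. We may assume that $r\le N$, because otherwise $Z_n\le nb\le C\mathcal K$.

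*Step 1: reduction to iid sums.* A *block* is a body together with the following bridge, so it has length $\ell T$. In the stationary chain, $j$ given consecutive skeleton transitions include no regeneration with probability $\langle1,R^j1\rangle\le\lambda^j$. Apply this at both ends of the run. With probability at least $1-2e^{-r}$,
$$Z_n\le C\ell br+\max_{k\le N}\|\Sigma_k\|, \tag{A.4}$$
where $\Sigma_k$ is the sum of $\bar f=f-\pi f$ over the first $k$ complete blocks.

Let $\xi_t$ consist of the $t$th body $W_t$ and an independent uniform variable that generates the following bridge. The $\xi_t$ are iid, and the sum over block $t$ is a centered function $\varphi_f(\xi_t,\xi_{t+1})$. Lemańczyk (2021) uses this two-block structure for a single function. Take the Hoeffding decomposition
$$\varphi_f(\xi,\xi')=a_f(\xi)+a'_f(\xi')+e_f(\xi,\xi'),$$
in which $e_f$ has conditional mean zero given either argument. Put $g_f=a_f+a'_f$. Only the bridge involves $\xi'$, so
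$$|a'_f|\le2\ell b,\qquad|e_f|\le4\ell b,\qquad|g_f(\xi_t)-\bar f(W_t)|\le3\ell b. \tag{A.5}$$
Up to a term bounded by $4\ell b$, $\Sigma_k$ equals
$$\Sigma'_k=\sum_{t\le k}g_f(\xi_t)+\sum_{t\le k}e_f(\xi_t,\xi_{t+1}). \tag{A.6}$$
The regenerative formula for the asymptotic variance (Meyn and Tweedie, 1993, Section 17.3) gives
$$Eg_f^2+Ee_f^2=E\varphi_f^2+2E\big[\varphi_f(\xi_1,\xi_2)\varphi_f(\xi_2,\xi_3)\big]=\ell\sigma^2(f)/\theta\le C\ell\sigma^2. \tag{A.7}$$

*Step 2: the means of the iid sums.* Start the chain from $\nu$, and let $L$ be the total length of its first $k$ blocks. On $\{L\le n\}$, the Markov property at $L$ gives
$$\Sigma_k=E\Big[\sum_{i<n}\bar f(X_i)\,\Big|\,\text{history up to }L\Big]-\sum_{i<n-L}P^i\bar f(X_L).$$
Both $X_0$ and $X_L$ have law $\nu\le2\pi$, and $|P^i\bar f(x)|\le b\|P^i(x,\cdot)-\pi\|_{\rm TV}$. So (2.3) yields
$$E[\|\Sigma_k\|;L\le n]\le2EZ_n+C\ell b.$$
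If $k\le\kappa n/(2\ell)$, then (3.1) gives
$$E[L;L>n]\le(2\ell/\kappa)\,e^{-\kappa n/(2\ell)}Ee^{\kappa L/\ell}\le2\ell/\kappa .$$
Since $\|\Sigma_k\|\le bL$, we obtain $E\|\Sigma_k\|\le2EZ_n+C\ell b$ for these $k$. The same bound is trivial for $k=1$. Stationarity of the blocks and the triangle inequality now give $E\|\Sigma'_{3N}\|\le C\mathcal K$.

Condition $\Sigma'_{3N}$ first on $(\xi_{3t-2})_{t\le N}$, and then on $(\xi_{3t-2},\xi_{3t-1})_{t\le N}$. Jensen's inequality shows that
$$E\Big\|\sum_{t\le N}g_f(\xi_t)\Big\|+E\Big\|\sum_{t\le N}e_f(\xi_{3t-2},\xi_{3t-1})\Big\|\le C\mathcal K. \tag{A.8}$$
The second sum in (A.6) splits, by the parity of $t$, into two bounded iid sums. By (F1), (F3), (A.5), (A.7) and (A.8), its norm is at most $C\mathcal K$ for all $k\le N$, except with probability $Ce^{-r}$. It remains to treat the unbounded terms $g_f(\xi_t)$.

*Step 3: the largest terms.* For a nonnegative sequence $y_1,\dots,y_N$, let $\mathrm{top}(y_t)$ be the sum of its $r$ largest entries. Put
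$$U=\sup_f\mathrm{top}\big(|g_f(\xi_t)|\big),\qquad V=\sup_f\mathrm{top}\big(f(W_t)\big).$$
By (A.5),
$$|U-V|\le3\ell br+\mu\ell\,\mathrm{top}(T_t).$$
By (3.1), $\Pr\{\mathrm{top}(T_t)>y\}\le\binom Nr2^re^{-\kappa y}$. Hence $|U-V|$ is at most $C\mathcal K$, both in mean and with probability at least $1-e^{-r}$.

We also have
$$U\le\mathcal K+\sup_f\sum_{t\le N}\big(|g_f(\xi_t)|-\mathcal K/r\big)_+ .$$
For each $f$, the sum has mean at most $NrEg_f^2/\mathcal K\le C\mathcal K$. So (F2) and (A.8) give $EU\le C\mathcal K$, and therefore $EV\le C\mathcal K$.

By (3.2),
$$V(\omega)\le\sum_{l=1}^qV(\omega^l)+b\sum_{t\le N}\Delta(\omega_t;\omega_t^1,\dots,\omega_t^q).$$
Lemma 2 thus applies with $H=\exp\{\kappa(V-2qEV)/(\ell b)\}$ and with all $q$ of the other functions equal to $1\{V\le2EV\}$. It gives $EH\le2^q$. By Markov's inequality and the bound on $|U-V|$, there is a universal $C_2\ge1$ such that
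$$\Pr(U>C_2\mathcal K)\le Ce^{-r}. \tag{A.9}$$

*Step 4: truncation.* Put $M=C_2\mathcal K/r$, and let $\chi$ clip its argument to $[-M,M]$. On $\{U\le C_2\mathcal K\}$, each $f$ has fewer than $r$ indices with $|g_f(\xi_t)|>M$. On that event,
$$\sup_f\sum_{t\le N}\big|g_f(\xi_t)-\chi(g_f(\xi_t))\big|\le C_2\mathcal K .$$
Moreover, $N|E\chi(g_f)|\le NEg_f^2/M\le C\mathcal K$. By (F1), (F2), (A.7) and (A.8), the centered sum of the $\chi(g_f(\xi_t))$ has norm at most $C\mathcal K$ with probability at least $1-e^{-r}$.

Together with (A.9), this shows that $\|\sum_{t\le N}g_f(\xi_t)\|\le C\mathcal K$ except with probability $Ce^{-r}$. Fact (F3) extends the bound to all partial sums, and (A.4) completes the proof. ∎

**Proof of Theorem 4** Theorems 1 and 3 show that (a) implies (c) and (d). Clearly (c) implies (b). Step 1 of the proof of Theorem 2, together with Lemma 3, shows that (b) implies (a).

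Assume (d), and apply it to the single function $1_A$, where $\pi(A)>0$. Let $N_A$ be the number of visits to $A$ in $n$ steps, and put $a=n\pi(A)$. Since $EZ_n\le2a$, there is a constant $K\ge1$, depending only on the chain, such that
$$\Pr\{N_A>K(a+u)\}\le e^{-u},\qquad u\ge1.$$
Integrating gives
$$a=EN_A\le K(a+1)\Pr(N_A>0)+K.$$
Hence $\Pr(N_A>0)\ge1/(4K)$ whenever $a\ge2K$.

Because $\beta(P^j)\to0$, the variance of the $n$-step average of $1_B$ tends to zero uniformly in $B$. So there is $K'\ge2K$ such that, for $n\ge K'$, every $B$ with $\pi(B)\ge1/2$ is missed in $n$ steps with probability at most $1/(8K)$.

Take such a $B$ disjoint from $A$, and let $n=\lceil K'/\pi(A)\rceil$. With probability at least $1/(8K)$, the chain visits $B$ during $[0,n)$ and $A$ during $[n,2n)$. Therefore
$$\mathrm{cap}(A,B)\ge\frac1{16Kn}\ge\frac{\pi(A)}{32KK'},$$
and Lemma 3 gives (a). ∎
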